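# Near-Optimal White Space Redistribution on All Layers and Both Axes under Bounded Thermal Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—The peak temperature of a three-dimensional integrated circuit depends on where its white space lies. Chen, Zhou, and Dick showed how to redistribute white space optimally when one layer moves along one axis and heat flows only vertically. We give a two-phase algorithm that optimizes all layers and both axes together, with both lateral and vertical heat flow, for arbitrary sequence pairs on a tile grid. The first phase computes, for each layer, a list of legal floorplans whose power maps approximate those of all legal floorplans. The length of the list is independent of the number of blocks. The second phase selects one floorplan per layer. The peak temperature rise is within a factor 1+ε of the global optimum, and no constraint is relaxed. The run time is polynomial when ε, the peak-to-average power density ratio, and the ratio of die size to lateral heat spreading length are fixed. For purely vertical heat flow we obtain the factor 1+ε up to a logarithmic additive term, if each layer may be translated by an ε fraction of the die. We also extend the exact one-layer result to two axes for blocks whose sides are at least twice the motion range. Without a restriction on the blocks, any factor below 2 is NP-hard for that problem.**

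## I. Introduction

Stacking dies places several heat sources above one heat sink. Once a floorplanner has fixed the relative positions of the blocks, the remaining white space can be used to separate hot blocks, within a layer and between layers. These decisions interact, because a good column for a block depends on its row and on the positions of blocks in every other layer.

Several redistribution methods are known. Tang, Tian, and Wong [2] minimize wirelength exactly by min-cost flow. Wong and Lim [3] move blocks away from hot tiles by mathematical programming, and Xiao et al. [4] include a redistribution step in a thermal-aware floorplanner. Recent chiplet placers guide their optimization with fast thermal models [5], [6]. To our knowledge, none of these methods has an approximation guarantee for peak temperature.

The closest work is that of Chen, Zhou, and Dick [1]. Their Theorems 1 and 2 give a dynamic program that minimizes the maximum stacked tile power when one layer moves along one axis. Their complete flow treats layers and axes in turn and handles lateral heat flow through a separate power density estimate. It carries no global guarantee.

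Two results on precedence constraints are also related. On one axis, a sum of arbitrary position-dependent costs can be minimized by a minimum cut; see Möhring et al. [7]. Kolliopoulos and Steiner [8] give an approximation scheme for knapsack under two-dimensional partial orders, which are the orders that sequence pairs define. In our problem, two such orders are coupled through the objective, and the objective is a maximum over all tiles.

Our contributions are as follows. All run times are polynomial in the numbers of blocks and tiles when the stated parameters are fixed.

- **Main result (Theorem 2).** We approximate the minimum peak temperature rise within $1+\varepsilon$, over all layers and both axes. The fixed parameters are $\varepsilon$ and two physical ratios. The numbers of blocks and layers, the block shapes, and the motion ranges are unrestricted. The proof rests on a covering result for one layer (Theorem 1).
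- **Stacked tile power (Theorem 3).** For the objective of [1] and fixed $\varepsilon$, we obtain a global guarantee with an additive term and a small extra margin around the die.
- **Exact optimization (Theorems 4 and 5).** We extend the class of one-layer problems solved exactly in [1] to include two-axis motion of large blocks. We show that the general two-axis problem is hard, and that polynomial dependence on the heat spreading parameter in Theorem 2 is impossible unless P = NP.

The central observation is geometric. After a bounded number of guesses, the blocks split into nearly independent groups that move in disjoint regions of the die. Most of these regions must be thin, so most of the power can move appreciably along only one axis.

## II. Candidate Floorplans for One Layer

This section treats a single layer and uses no thermal model. Section III combines the layers.

### II.A. Problem Formulation

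The die has $N$ columns and $M$ rows of tiles. Block $k$ has integer width $w_k$ and height $h_k$, and dissipates $p_k\ge0$ in each tile it covers. Its lower left corner is the integer point $(x_k,y_k)$.

The topology is a sequence pair [9]. We number the blocks $1,\dots,n$ along one sequence and let $b_k$ be the position of block $k$ in the other. For $u<v$, write $u\prec_x v$ if $b_u<b_v$, and $u\prec_y v$ otherwise. A floorplan is *legal* if

$$x_u+w_u\le x_v\ \ (u\prec_x v),\qquad y_u+h_u\le y_v\ \ (u\prec_y v),\qquad x_k\in I_k,\quad y_k\in I'_k. \tag{1}$$

The *windows* $I_k\subseteq[0,N-w_k]$ and $I'_k\subseteq[0,M-h_k]$ are given integer intervals. They can express the motion range $MR$ of [1], fixed blocks, or free motion. One legal floorplan is given. Replacing $b_k$ by $n+1-b_k$ exchanges the two orders, so each construction for $x$ also applies to $y$.

A layer without power can keep its given floorplan. Otherwise let $\mu_k$, the *weight* of block $k$, be its share of the layer's power. Identify each tile with its center in the die rescaled to the unit square, and use the $\ell_1$ metric. The normalized power map of a floorplan is a probability distribution on tiles. We compare floorplans by the earth mover's distance between these distributions:

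$$\operatorname{dist}(\nu,\nu')=\max\Big\{\sum_z\varphi(z)\big(\nu(z)-\nu'(z)\big):\ \varphi\text{ is 1-Lipschitz}\Big\}. \tag{2}$$

Moving weight $\mu$ through a distance $\theta$ contributes at most $\mu\theta$ to this distance.

**Floorplan Covering Problem:** Given $0<\delta\le1/2$, find a list of legal floorplans such that every legal floorplan is within distance $\delta$ of a listed one.

We use the following notation.

- $K=2^J$ is the least power of two with $K\ge24/\delta$, and $t=J^2K^2$.
- $\Delta=\lceil N/K\rceil$. A *coarse* value is a multiple of $\Delta$ in $[0,N]$. There are at most $K+1$ of them.
- $[z]$ is the integer $z$ rounded down to a multiple of $\Delta$. Rounding loses at most $\Delta-1<N/K$. On the $y$-axis we use $\lceil M/K\rceil$ in place of $\Delta$.
- $d(u,v)$ is the largest total width of a $\prec_x$-chain from $u$ to $v$, not counting $v$. Thus $d(u,u)=0$, and $d(u,v)=-\infty$ if there is no chain.
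- $x^-$ and $x^+$ are the least and greatest legal $x$-vectors. They exist because (1) is preserved by coordinatewise minimum and maximum, and they are found by longest paths.

Starting from single blocks in the order $1,\dots,n$, merge two neighboring groups whenever their union has weight at most $1/t$. Each final group $G_s$ is either *light*, with weight at most $1/t$, or a single *heavy* block. Any two neighboring groups together weigh more than $1/t$, so there are fewer than $2t$ groups.

### II.B. Separating the Groups with Frames

We first show that small violations can be repaired without accumulating along chains. The formula is a directed form of McShane's extension [10].

**Lemma 1:** Let $U$ be a set of blocks and $e=2(\Delta-1)$. Suppose the integers $z_u$, $u\in U$, satisfy $[x_u^-]\le z_u\le x_u^+$, and $z_u+d(u,v)\le z_v+e$ for all $u\prec_x v$ in $U$. Then a legal $x$-vector with $|x_u-z_u|\le e$ on $U$ can be computed in polynomial time.

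*Proof:* For every block $v$, put

$$x_v=\max\Big\{x_v^-,\ \max_{u\in U}\big(z_u-e+d(u,v)\big)\Big\}.$$

If $v\prec_x v'$, then $d(u,v)+w_v\le d(u,v')$, so $x_v+w_v\le x_{v'}$. Since $z_u+d(u,v)\le x_u^++d(u,v)\le x_v^+$, we have $x^-\le x\le x^+$. Hence $x$ is legal.

For $v\in U$, the term $u=v$ gives $x_v\ge z_v-e$. Every term of the inner maximum is at most $z_v$, and $x_v^-\le z_v+\Delta-1$. Thus $x_v\le z_v+e$. ■

**Definition 1:** A *frame* is a set $U$ of blocks together with a nonempty rectangle $Q_u=[\alpha_u,\beta_u]\times[\alpha'_u,\beta'_u]$ with coarse corners for each $u\in U$. It must satisfy the following conditions and their $y$-axis versions.

1. The blocks outside $U$ have total weight at most $2/K$.
2. $[x_u^-]\le\alpha_u\le\beta_u\le x_u^+$, and $Q_u$ is a point if $u$ is heavy.
3. If $u\prec_x v$ lie in $U$ and in different groups, then $\beta_u\le\alpha_v$ and $\beta_u+d(u,v)\le\alpha_v+e$.

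A frame *captures* a floorplan if $([x_u],[y_u])\in Q_u$ for all $u\in U$.

The next proof records the influence of a group on later groups at a few *portals*, in the spirit of Arora [11]. Placing the portals by weight makes the number of guesses independent of $n$.

**Lemma 2:** One can list $2^{O(tK\log K)}$ frames, in that time multiplied by a polynomial, so that every legal floorplan is captured by a listed frame.

*Proof:* Fix a group $G_s$ and an index $b\in\{0,\dots,n\}$. We define two quantities. Each is rounded down to a multiple of $\Delta$, and equals $-\infty$ if no chain exists.

- For $u\in G_s$, $A(u,b)$ is the largest total width of a $\prec_x$-chain that starts at $u$ and uses only blocks $k\in G_s$ with $b_k\le b$.
- For $v$ in a later group, $B_s(b,v)$ is the largest total width, not counting $v$, of a $\prec_x$-chain that ends at $v$ and uses only blocks $k$ after $G_s$ with $b_k>b$.

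A chain of the first kind followed by one of the second kind is again a chain. Conversely, let $u\prec_x v$, and split a longest chain from $u$ to $v$ after its last block in $G_s$. This gives an index $b$ with $b_u\le b<b_v$ and

$$d(u,v)\le A(u,b)+B_s(b,v)+e. \tag{3}$$

*Portals.* Say that $u$ *jumps* at $b$ if $A(u,b)>A(u,b-1)$. The function $A(u,\cdot)$ is nondecreasing, and its values are coarse or $-\infty$. So $u$ jumps at most $K+1$ times. Charge $\mu_u$ to each index at which $u$ jumps.

Make $0$ and $n$ portals. Scan the other indices in increasing order, and make the current index a portal when the charge accumulated since the last portal exceeds $\mu(G_s)/(K(K+1))$. This creates $O(K^3)$ portals. A *gap* is the set of indices strictly between two consecutive portals. Each gap has charge at most $\mu(G_s)/(K(K+1))$.

*Guesses.* For each group and each axis, guess a nondecreasing function $F_s$ on the portals whose values are coarse or $-\infty$. Extend it to each gap by its value at the preceding portal. Such a function is determined by the first portal at which it reaches each coarse value, so there are $2^{O(K\log K)}$ choices. Also guess a coarse position for each heavy block. The total number of guesses is $2^{O(tK\log K)}$.

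Call a gap *rising* if $F_s$ differs at its two end portals. At most $K+1$ gaps rise. Remove every block of $G_s$ that jumps in a rising gap. This removes weight at most $\mu(G_s)/K$ per axis, so the set $U$ of remaining blocks satisfies condition 1.

For $u\in U\cap G_s$, let $\beta_u$ be the largest coarse $z\le x_u^+$ with $z+A(u,b)\le F_s(b)$ for all $b\ge b_u$. For $v\in U$, let $\alpha_v$ be the maximum of $[x_v^-]$ and all values $F_s(b)+B_s(b,v)$, over earlier groups $G_s$ and $b<b_v$. Intersect the rectangle of each heavy block with its guessed position. Reject the guess if some rectangle is undefined or empty.

Condition 2 holds by construction. With $b$ as in (3),

$$\beta_u+A(u,b)+B_s(b,v)\le F_s(b)+B_s(b,v)\le\alpha_v.$$

Both added terms on the left are nonnegative. Together with (3), this gives condition 3.

*Capture.* Given a legal floorplan, define

$$f_s(b)=\max_{u\in G_s}\big([x_u]+A(u,b)\big).$$

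This function is nondecreasing. Its values are coarse or $-\infty$, because every chain ends inside the die. Consider the guess that agrees with $f_s$ at the portals and uses the rounded true positions of the heavy blocks. Then $F_s\le f_s$.

Concatenating chains shows that $f_s(b)+B_s(b,v)\le x_v$. When finite, the left side is a multiple of $\Delta$. Hence $\alpha_v\le[x_v]$.

Now let $u\in U\cap G_s$ and $b\ge b_u$. If $b$ is not in a rising gap, then $F_s(b)=f_s(b)\ge[x_u]+A(u,b)$. If it is, let $b'$ be the preceding portal. Since $u$ was not removed, $A(u,b)=A(u,b')$, and so $[x_u]+A(u,b)\le f_s(b')=F_s(b)$. Thus $[x_u]\le\beta_u$. The guess is accepted, and its frame captures the floorplan. ■

Define the *thickness* of $Q_u$ as $\theta_u=\min\{(\beta_u-\alpha_u)/N,\ (\beta'_u-\alpha'_u)/M\}$.

**Lemma 3:** Every frame satisfies $\sum_{u\in U}\mu_u\theta_u\le t^{-1/2}$.

*Proof:* Heavy blocks have thickness zero. In each light group that meets $U$, choose a rectangle of largest thickness $\theta^{(s)}$. Any two blocks are related by $\prec_x$ or $\prec_y$, so by condition 3 the chosen rectangles have disjoint interiors. After rescaling they lie in the unit square. Comparing areas gives $\sum_s(\theta^{(s)})^2\le1$. By the Cauchy–Schwarz inequality, summing over light groups,

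$$\sum_s\mu(G_s)\theta^{(s)}\le\Big(\sum_s\mu(G_s)^2\Big)^{1/2}\le t^{-1/2}.\qquad■$$

### II.C. Solving the Covering Problem by Linear Programming

Lemma 3 allows us to disregard one coordinate of every block. The power map then becomes a sum of one-axis terms.

**Definition 2:** A *sketch* in a frame assigns a coarse point $(z_u,z'_u)\in Q_u$ to each $u\in U$. It must satisfy $z_u+[d(u,v)]\le z_v$ whenever $u\prec_x v$ lie in $U$ and in the same group, and likewise for $y$.

The *surrogate* $\Psi$ of a sketch is the following power distribution, in which blocks may overlap. Each $u\in U$ is placed at its sketch point, except that the coordinate attaining the minimum in $\theta_u$ is set to the lower end of its interval. Ties go to $x$. Blocks outside $U$ are placed at the origin.

**Lemma 4:** Every legal floorplan captured by a frame is within distance $9/K$ of the surrogate of some sketch in that frame. Conversely, from any sketch one can compute a legal floorplan within distance $9/K$ of its surrogate.

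*Proof:* The rounded coordinates of a captured floorplan form a sketch. Conversely, a sketch satisfies the hypotheses of Lemma 1 on both axes: within groups by Definition 2, and between groups by condition 3.

In both cases, each $u\in U$ is within rescaled distance $4/K+\theta_u$ of its surrogate position. The other blocks weigh at most $2/K$ and are displaced by at most $2$. By Lemma 3, the distance is at most $8/K+t^{-1/2}\le9/K$. ■

We also need the standard quadtree bound on earth mover's distance; see Indyk and Thaper [12]. Let $\Phi(\nu)$ be the vector of the masses that $\nu$ gives to the half-open dyadic squares of side $2^{-j}$, for $1\le j\le J$. A nonnegative measure of mass $\mu$ has $\|\Phi\|_2\le\mu\sqrt J$.

**Lemma 5:** For probability distributions, $\operatorname{dist}(\nu,\nu')\le2/K+\sqrt J\,\|\Phi(\nu)-\Phi(\nu')\|_2$.

*Proof:* Extend $\varphi$ in (2) to a 1-Lipschitz function on the unit square. Let $\varphi_j(z)$ be its value at the center of the level-$j$ square containing $z$. Then $\varphi_0$ is constant, $|\varphi-\varphi_J|\le1/K$, and $|\varphi_j-\varphi_{j-1}|\le2^{-j}$. So the distance is at most

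$$2/K+\sum_{j=1}^J2^{-j}\sum_{C\text{ at level }j}|\nu(C)-\nu'(C)|.$$

Apply Cauchy–Schwarz to the $4^j$ squares of each level, and then to the $J$ levels. ■

The next proof combines the formulation surveyed in [7] with threshold rounding [13] and Maurey's variance argument.

**Theorem 1:** For any sequence pair and any windows, the Floorplan Covering Problem has a solution with $2^{O(\delta^{-2}\log(1/\delta))}$ floorplans. It can be computed deterministically in time $2^{O(\delta^{-3}\log^3(1/\delta))}$ times a polynomial in the input size.

*Proof:* A *target* assigns a multiple $a_C\in[0,1]$ of $K^{-4}$ to each of the $K^2$ finest squares $C$. A distribution $\nu$ *meets* it if $a_C\le\nu(C)\le a_C+K^{-4}$ for all $C$. There are $2^{O(K^2\log K)}$ targets, and every distribution meets one. Two distributions that meet the same target differ by at most $K^{-2}$ in $\ell_1$ on each level. By Lemma 5, they are within distance $2/K+J/K^2\le3/K$.

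Fix a target and a frame. For $u\in U$ and multiples $c$ of $\Delta$, introduce variables $\omega_{u,c}$, nonincreasing in $c$. Set $\omega_{u,c}=1$ for $c\le\alpha_u$ and $\omega_{u,c}=0$ for $c>\beta_u$. For $u\prec_x v$ in $U$ and in the same group, require

$$\omega_{u,c}\le\omega_{v,\,c+[d(u,v)]}. \tag{4}$$

Do the same for $y$.

Given a solution, draw an independent uniform threshold $\zeta\in(0,1]$ for each group and each axis. Using the threshold of its group, give block $u$ the coordinate $z_u=\max\{c:\omega_{u,c}\ge\zeta\}$. By (4), every outcome is a sketch. Moreover, $\Pr[z_u=c]=\omega_{u,c}-\omega_{u,c+\Delta}$.

The surrogate position of each block depends on only one coordinate. The expected surrogate $\bar\Psi$ is therefore an affine function of the variables. Requiring $\bar\Psi$ to meet the target gives a linear program.

Suppose this program is feasible. The vector $\Phi(\Psi)$ is a constant plus independent terms, one for each light group and axis. The two terms of $G_s$ come from disjoint subsets of $G_s$. Hence

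$$\mathbb E\,\|\Phi(\Psi)-\Phi(\bar\Psi)\|_2^2\le J\sum_{G_s\text{ light}}\mu(G_s)^2\le J/t.$$

Each threshold has $O(nK)$ distinct outcomes. We fix the thresholds one at a time without increasing the conditional expectation. By Lemma 5, the resulting sketch has $\operatorname{dist}(\Psi,\bar\Psi)\le2/K+J/\sqrt t=3/K$. Lemma 4 converts it into a legal floorplan.

For each target, try all frames of Lemma 2. If any program is feasible, list one floorplan obtained in this way.

Now take any legal floorplan. By Lemmas 2 and 4, it is within $9/K$ of the surrogate $\Psi^*$ of a sketch in a listed frame. Choose a target that $\Psi^*$ meets. The sketch gives a 0–1 solution of the corresponding program, so some floorplan was listed for this target, possibly from another frame. Passing through $\Psi^*$, $\bar\Psi$, and $\Psi$, the distance between the two floorplans is at most $(9+3+3+9)/K\le\delta$. The run time follows from $tK\log K=O(K^3\log^3K)$. ■

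## III. Heat Flow Optimization on All Layers

### III.A. Problem Formulation

There are $L$ layers, each with its own blocks, sequence pair, and windows. Let $P_l$ be the tile power map of layer $l$. As in [1], the tile grid counts toward the size of the problem: $\mathcal N$ denotes the input length plus $LMN$.

We use a compact resistive model [14] with one node per tile and layer. Each node of layer 1 is joined to ambient by a resistance $R_H>0$, and vertically adjacent nodes are joined by $R_L>0$. Adjacent nodes within layer $l$ are joined by a conductance $g_l^x$ or $g_l^y$, according to direction. The side walls are insulated. The temperature rise $T$ solves $HT=P$, where $H$ is the conductance matrix of this network. Put

$$r_l=R_H+(l-1)R_L,\qquad \tau=\sum_l r_l,\qquad S=\sum_l r_lP_l. \tag{5}$$

The map $S$ is the stacked tile power of [1]. It is the top-layer temperature rise when all lateral conductances vanish.

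**Global Redistribution Problem:** Choose legal floorplans for all layers to minimize $\max T$. We write $T^*$ for the optimum, and $S^*$ for the corresponding optimum of $\max S$.

Let $p$ be the largest tile power of any block, and let $\bar S>0$ be the mean of $S$ over tiles. Neither depends on the floorplans. With $g_x=\min_l g_l^x$ and $g_y=\min_l g_l^y$, define

$$\rho=\frac{\tau p}{\bar S}\ge1,\qquad \sigma=\min\Big\{1,\ \frac{\tau g_x}{N^2},\ \frac{\tau g_y}{M^2}\Big\}. \tag{6}$$

Thus $\rho$ is the ratio of peak to weighted average power density, and $\sigma^{-1/2}$ measures the die in units of the lateral heat spreading length. Both are physical quantities. Splitting each tile into $c\times c$ tiles multiplies the vertical resistances by $c^2$, divides the tile powers by $c^2$, and leaves $\rho$ and $\sigma$ unchanged.

We use two facts about the network. First, power that is uniform within each layer causes no lateral flow. One unit of power in every tile of layer $l$ therefore raises layer $l'$ by $r_{\min(l,l')}$. Since $H^{-1}$ is entrywise nonnegative, the contribution of one layer to any temperature lies between $0$ and

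$$r_Lp\le2\tau p/L. \tag{7}$$

Second, averaging $HT=P$ over each layer cancels the lateral terms. The mean top-layer temperature rise is therefore $\bar S$, and

$$T^*\ge\bar S,\qquad S^*\ge\bar S. \tag{8}$$

### III.B. Peak Temperature Optimization

**Lemma 6:** Let $\sigma>0$ and $0<\eta\le1$. If two choices of legal floorplans are within distance $\delta$ on every layer, then their temperatures satisfy

$$\|T-T'\|_\infty\le\tau p\big(\eta+C_0\,\delta\,(\sigma\eta)^{-3/2}\big),$$

where $C_0\ge1$ is an absolute constant.

*Proof:* Let $D$ be the lateral Laplacian with conductances $g_x,g_y$ on every layer. Then $H_0=H-D$ is the matrix of the same network with reduced, nonnegative lateral conductances.

The matrices $H_0$ and $D$ commute, because $D$ acts identically on all layers and the row and column Laplacians commute. For $s\ge0$, both $e^{-sH_0}$ and $e^{-sD}$ are nonnegative with row sums at most 1. The first network fact gives $H_0^{-1}\mathbf 1\le\tau\mathbf 1$.

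Put $Z=P-P'$, so that $\|Z\|_\infty\le p$. Split the integral

$$T-T'=\int_0^\infty e^{-sH_0}e^{-sD}Z\,ds$$

at $s=\eta\tau$. Since $\|e^{-sD}Z\|_\infty$ is nonincreasing in $s$,

$$\|T-T'\|_\infty\le\eta\tau p+\tau\,\|e^{-\eta\tau D}Z\|_\infty. \tag{9}$$

On one layer, $D$ has the orthogonal eigenbasis

$$\varphi_{ab}(i,j)=\cos\frac{\pi a(i-\frac12)}{N}\,\cos\frac{\pi b(j-\frac12)}{M},\qquad 0\le a<N,\ \ 0\le b<M.$$

The eigenvalue of $\varphi_{ab}$ is

$$4g_x\sin^2\frac{\pi a}{2N}+4g_y\sin^2\frac{\pi b}{2M}\ \ge\ \frac{4\sigma(a^2+b^2)}{\tau}.$$

Each $\varphi_{ab}$ is bounded by 1, has mean square at least $1/4$, and is $\pi(a+b)$-Lipschitz. A layer has total power at most $pMN$. By (2), the coefficient of $\varphi_{ab}$ in any layer of $Z$ is therefore at most $4\pi(a+b)\delta p$ in absolute value. Hence

$$\|e^{-\eta\tau D}Z\|_\infty\le4\pi\delta p\sum_{a,b\ge0}(a+b)e^{-4\sigma\eta(a^2+b^2)}=O\big(\delta p\,(\sigma\eta)^{-3/2}\big).$$

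Substituting into (9) completes the proof. ■

The following rounding lemma is due to Raghavan [15]. We include its short proof.

**Lemma 7:** Let $L$ finite sets of vectors in $[0,q]^m$ be given, and let $0<\gamma\le1$. Suppose some points of their convex hulls, one per set, have a sum that is at most $V$ in every coordinate. Then one can choose, in polynomial time, one vector per set whose sum is at most $(1+\gamma)V+2q\gamma^{-1}\ln m$ in every coordinate.

*Proof:* Find the best convex combinations by linear programming, and sample vectors $v_l$ from them independently. The expectation of $\sum_i\prod_l(1+\gamma v_{l,i}/q)$ is at most $me^{\gamma V/q}$. Fixing the choices by conditional expectations preserves this bound.

Since $1+\gamma v/q\ge(1+\gamma)^{v/q}$ on $[0,q]$, each coordinate of the sum is at most $(\gamma V+q\ln m)/\ln(1+\gamma)$. Finally, $\ln(1+\gamma)\ge\gamma/(1+\gamma)$. ■

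We can now prove the main result.

**Theorem 2:** In the model of Section III.A, let $\sigma>0$, $0<\varepsilon\le1$, and $\Gamma=2\rho/(\sigma\varepsilon)$. A deterministic algorithm finds legal floorplans for all layers with

$$\max T\le(1+\varepsilon)\,T^*.$$

Its run time is at most $\mathcal N^{\Gamma^{O(1)}}$ for any number of layers. It is also at most $2^{L\,\Gamma^{O(1)}}\mathcal N^{O(1)}$.

*Proof:* Set $\eta=\varepsilon/(8\rho)$ and $\delta=\eta(\sigma\eta)^{3/2}/C_0$. Apply Theorem 1 to each layer. Each list has $2^{\Gamma^{O(1)}}$ members.

Replace each layer of an optimal solution by a listed floorplan within distance $\delta$. By Lemma 6 and (8), every temperature changes by at most $2\eta\tau p=\varepsilon\bar S/4\le\varepsilon T^*/4$. So some combination of listed floorplans has peak at most $(1+\varepsilon/4)T^*$.

If $L<64\rho\varepsilon^{-2}\ln(LMN)$, evaluate all combinations and return the best. Their number is $2^{L\Gamma^{O(1)}}$, which in this case is at most $\mathcal N^{\Gamma^{O(1)}}$.

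Otherwise, associate with each listed floorplan the temperature vector that its layer produces alone. These vectors add. By (7), their entries are at most $q=2\rho\bar S/L$. Lemma 7 with $\gamma=\varepsilon/4$ gives a peak of at most

$$(1+\varepsilon/4)^2\,T^*+\frac{16\rho\bar S\ln(LMN)}{\varepsilon L}\le\Big(1+\frac{9\varepsilon}{16}+\frac{\varepsilon}{4}\Big)T^*\le(1+\varepsilon)T^*.$$

This case takes time $2^{\Gamma^{O(1)}}\mathcal N^{O(1)}$. ■

### III.C. Stacked Tile Power Optimization

Without lateral conduction, Lemma 6 does not apply. We replace its smoothing effect by random translations of whole layers, an idea akin to the random delays of Leighton, Maggs, and Rao [16]. No bound on $\rho$ or $\sigma$ is needed.

**Theorem 3:** Let $0<\varepsilon\le1$, and let $q$ be the largest weighted tile power $r_lp_k$ of a block. In deterministic time $2^{(2/\varepsilon)^{O(1)}}\mathcal N^{O(1)}$, one can find for each layer a legal floorplan and a rigid translation by fewer than $\varepsilon N$ columns and $\varepsilon M$ rows, such that the translated layers satisfy

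$$\max S\le(1+\varepsilon)S^*+8q\,\varepsilon^{-1}\ln(4MN).$$

The translated layers may exceed the outline and windows by these amounts, while $S^*$ refers to the original constraints.

*Proof:* Let $a=\lceil\varepsilon N/2\rceil$ and $a'=\lceil\varepsilon M/2\rceil$. Translate horizontally by the sum of two independent uniform elements of $\{0,\dots,a-1\}$, and vertically in the same way with $a'$. Let $\kappa$ be the distribution of this translation.

The horizontal factor of $\kappa$ is at most $1/a$ and changes by at most $1/a^2$ between consecutive integers. The vertical factor behaves likewise. So $\kappa$ is $8/(\varepsilon^3MN)$-Lipschitz in the rescaled metric.

Apply Theorem 1 with $\delta=\varepsilon^4/32$. Let $P_l$ be the power maps of an optimal solution, and $P'_l$ those of listed floorplans within distance $\delta$. By (2), the convolutions $\kappa*P'_l$ and $\kappa*P_l$ differ at every tile by at most $\varepsilon/4$ times the mean of $P_l$. Therefore, at every tile,

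$$\sum_l r_l(\kappa*P'_l)\le\kappa*\Big(\sum_l r_lP_l\Big)+\varepsilon\bar S/4\le(1+\varepsilon/4)S^*.$$

Each $\kappa*P'_l$ is a convex combination of translates of $P'_l$. The enlarged die has at most $4MN$ tiles. Apply Lemma 7 with $\gamma=\varepsilon/4$ to the weighted power maps of all translates of listed floorplans. ■

Since $\max S\le Lq$ always holds, Theorem 3 is informative only when $L$ is large compared with $\log(MN)$. Theorem 2 has no such limitation.

## IV. Complete Two-Phase Algorithm Flow

Algorithm 1 collects the steps behind Theorem 2.

**Algorithm 1** Redistribution on All Layers and Both Axes

```
Compute δ from ε, ρ, σ, and then K and t.
for each layer do                                    (Phase 1)
    Form the groups and list the frames (Lemma 2).
    for each target do
        if the linear program of some frame is feasible then
            Round it to a sketch, repair it (Lemma 1),
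            and add the result to the list of the layer.
if L < 64 ρ ln(LMN) / ε² then                        (Phase 2)
    Return the coolest combination of listed floorplans.
else
    Return the combination selected by Lemma 7.
```

For a given $\delta$, Phase 1 does not depend on the thermal model or on the other layers. Its lists can be reused when the stacking order or the heat sink changes.

## V. Exact Optimization and Its Limits

We return to the setting of [1], in which one layer moves and the objective is $\max S$. Call a block *simple* if either of the following holds:

- one of its two windows is a single point;
- its windows contain at most $w_k+1$ and $h_k+1$ integers, respectively.

In the one-axis problem of [1], every block is of the first kind. A block with $w_k,h_k\ge2MR$ is of the second kind, even when it moves along both axes. We use the 2-SAT encoding of bounded integers described by Hochbaum et al. [17].

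**Theorem 4:** If only one layer moves and all its blocks are simple, then $\max S$ can be minimized exactly in time $\mathcal N^{O(1)}$.

*Proof:* Let layer $l$ move, and let $S_0$ be the stacked power of the other layers. The optimum has the form $S_0(i,j)$ or $S_0(i,j)+r_lp_k$. It suffices to test each such value $V\ge\max S_0$.

Introduce Boolean variables for the statements $x_k\ge c$ and $y_k\ge c$, replacing those decided by the windows with constants. Monotonicity in $c$ and the inequalities in (1) are implications between two variables.

If $S_0(i,j)+r_lp_k>V$, then block $k$ must avoid tile $(i,j)$. This is the clause

$$(x_k<i-w_k)\ \vee\ (x_k\ge i)\ \vee\ (y_k<j-h_k)\ \vee\ (y_k\ge j).$$

For a block of the first kind, both literals of one axis are constants. For a block of the second kind, the window $I_k$ cannot contain both $i-w_k-1$ and $i$, so one $x$-literal is always false. The same holds for $y$. Every clause thus has at most two nonconstant literals, and the test is an instance of 2-SAT. ■

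For the negative result we use Grid Tiling with $\le$, due to Marx and Sidiropoulos [18]. The input consists of sets $C_{ij}\subseteq\{0,\dots,m-1\}^2$ for $1\le i,j\le k$. One must choose $(\xi_{ij},\psi_{ij})\in C_{ij}$ with $\xi_{ij}\le\xi_{i+1,j}$ and $\psi_{ij}\le\psi_{i,j+1}$. The reduction from Clique in [19, Section 14.4] runs in polynomial time, so this problem is NP-hard even with $m$ in unary.

**Theorem 5:** Suppose one layer is fixed and a second layer moves along both axes with a common motion range. It is NP-hard to approximate $S^*$ within any factor below 2. It is also NP-hard to approximate $T^*$ within $3/2$, even when $\rho\le6$ and $1/\sigma=O(N^2)$.

*Proof:* Let $\Omega=2(k+2)m$ and $N=M=(k+2)\Omega$. Put $X_{ij}=\Omega i-mj$ and $Y_{ij}=\Omega j+mi$. For each $(i,j)$, the moving layer has three blocks.

| Block | Label | Size | Weighted tile power | Intended position |
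|---|---|---|---|---|
| $\mathsf c_{ij}$ | $(2i,2j)$ | $1\times1$ | 1 | $(X_{ij}+\xi_{ij},\ Y_{ij}+\psi_{ij})$ |
| $\mathsf h_{ij}$ | $(2i+1,2j)$ | $(\Omega-1)\times1$ | 0 | $(X_{ij}+\xi_{ij}+1,\ Y_{ij}+m)$ |
| $\mathsf v_{ij}$ | $(2i,2j+1)$ | $1\times(\Omega-1)$ | 0 | $(X_{ij},\ Y_{ij}+\psi_{ij}+1)$ |

The two sequences sort the labels $(a,b)$ lexicographically by $(a+b,\,a-b)$ and by $(a-b,\,-a-b)$. If the label of $v$ minus the label of $u$ is $(a,b)$, then $u\prec_x v$ exactly when $-a\le b<a$, and $u\prec_y v$ exactly when $-b<a\le b$.

We claim that the intended positions satisfy all precedence constraints whenever the offsets lie in $\{0,\dots,m-1\}$ and obey the tiling inequalities. The left and right edges of a block with label $(a,b)$ are within $\Omega/2$ of $\Omega\lfloor a/2\rfloor$ and $\Omega\lceil a/2\rceil$, respectively. The same holds vertically. This verifies every relation except

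$$\mathsf c_{ij},\mathsf v_{ij}\ \prec_x\ \mathsf h_{ij}\ \prec_x\ \mathsf c_{i+1,j},\mathsf v_{i+1,j-1},$$

$$\mathsf c_{ij},\mathsf h_{i-1,j}\ \prec_y\ \mathsf v_{ij}\ \prec_y\ \mathsf c_{i,j+1},\mathsf h_{i,j+1},$$

and relations that follow from these by transitivity. Among the displayed relations, $\mathsf h_{ij}\prec_x\mathsf c_{i+1,j}$ and $\mathsf v_{ij}\prec_y\mathsf c_{i,j+1}$ are the tiling inequalities. The others hold because the offsets lie between $0$ and $m$. This proves the claim.

Take zero offsets as the initial floorplan, and set $MR=m-1$. Fill the fixed layer with unit blocks of weighted power 1, except that those at the positions $(X_{ij},Y_{ij})+C_{ij}$ have power 0. Then $S^*\in\{1,2\}$.

A tiling solution gives $\max S=1$. Conversely, suppose $\max S=1$. Each $\mathsf c_{ij}$ lies on a zero-power tile within its motion range, so its offset belongs to $C_{ij}$. The chains $\mathsf c_{ij}\prec_x\mathsf h_{ij}\prec_x\mathsf c_{i+1,j}$ and $\mathsf c_{ij}\prec_y\mathsf v_{ij}\prec_y\mathsf c_{i,j+1}$ force the tiling inequalities. This proves the first statement.

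For the second statement, let the fixed layer be layer 1. Set $R_H=R_L=1$ and all lateral conductances to $1/240$. Then $\tau=3$, $p=1$, and $\bar S\ge1/2$, so $\rho\le6$ and $1/\sigma=80N^2$.

In the notation of Lemma 6, $T=H_0^{-1}P-H_0^{-1}DT$, where $H_0$ now has no lateral conductances. We have $\|H_0^{-1}P\|_\infty=\max S$ and $\|H_0^{-1}D\|_\infty\le3\cdot8/240=1/10$. Thus $T^*\le10/9$ if a tiling exists, and $T^*\ge20/11$ otherwise. The ratio of these bounds exceeds $3/2$. ■

## VI. Conclusion

The legal floorplans of any sequence pair can be covered, in earth mover's distance, by a list whose length depends only on the accuracy. For bounded $\rho$ and $1/\sigma$, this gives an approximation scheme for peak temperature over all layers and both axes, with every placement constraint satisfied exactly. Unless P = NP, its run time cannot be made polynomial in $1/\sigma$.

These results are theoretical. The constants are far too large for direct use, and we report no experiments. We leave open whether the additive term in Theorem 3 can be removed for a fixed number of layers when the outline and windows are slightly enlarged.
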